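# The Exact Rate of Additive-Effect Assisted Learning under Arbitrary Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In additive-effect assisted learning, Alice and Bob hold different covariates of the same subjects and take turns refitting their own coefficients. The loss converges exponentially, but at a speed governed by the collinearity between the two datasets, which neither learner can see. We ask what can be guaranteed from a quantity that Bob does see: the factor $\kappa$ by which the Hessian of his local loss varies during training. For least squares, $\kappa=1$ and the excess loss after $K$ rounds is $O(1/K)$. We show that the worst-case rate is polynomially slower for every $\kappa>1$, and we find its exponent. The rate is $K^{-2\sqrt\rho/(1+\rho)}$, where $\rho=\kappa$ for $\kappa\le2$ and $\rho=1+(\sqrt{2\kappa}-1)^2$ for $\kappa\ge2$. The upper bound holds for all smooth convex losses in every dimension, and logistic regression attains the exponent. Transmitting one more scalar per round restores the rate $1/K$.

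**Keywords:** assisted learning, alternating minimization, collinearity, logistic regression, worst-case rate

## 1 Introduction

Organizations that record different variables on the same people often wish to fit a joint model without pooling their data. Assisted learning (Xian et al., 2020) lets them do so by exchanging fitted values. In the additive-effect assisted learning (AE-AL) of Zhang, Yang and Ding (2024), Alice and Bob alternately minimize a common convex loss, each treating the other's linear predictor as an offset. The procedure needs no tuning and converges exponentially to the pooled, or oracle, fit.

The contraction factor in that analysis is $1-\lambda_{\min}^3/(4\lambda_{\max}^3)$, where the eigenvalues belong to the Hessian of the pooled model. Exact duplicates among the covariates are harmless, but near duplicates are not.

*Example 1:* A clinic and a laboratory both record body weight, and their records differ by errors of size $\varepsilon$. Then $\lambda_{\min}=O(\varepsilon^2)$, even if each dataset is well conditioned.

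*Example 2:* Two sensors extract many features from views of the same object. Their feature spaces may contain nearly common directions at many scales.

Learners who keep their variables undisclosed cannot rule out either situation in advance. This paper asks how fast AE-AL converges when nothing is assumed about the relation between the two datasets.

The literature gives partial answers. Geometric convergence has been extended to assisted learning with missing blocks (Long, Wu and Xia, 2026). Without strong convexity, alternating minimization has error $O(D^2/K)$, where $D$ is the size of a sublevel set (Beck and Tetruashvili, 2013; Beck, 2015; Both, 2019). The same holds for majorization–minimization (Mairal, 2015). In Example 1, however, $D$ is of order $1/\varepsilon$. The distance to a solution can replace $D$ under quadratic coupling (Chambolle and Pock, 2015), which covers least squares. An analogous bound holds under the five-point property of Csiszár and Tusnády (1984). To our knowledge, two questions have remained unanswered.

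1. Does the rate $1/K$ survive when the curvature of Bob's loss changes from round to round by a bounded factor?
2. If it does not, what replaces it?

We answer both.

- **Upper bound.** If Bob's Hessian varies by a factor of at most $\kappa$, the excess loss is $O(K^{-\alpha(\kappa)})$ for an explicit exponent $\alpha(\kappa)$. The constant involves only $\kappa$ and the size of Bob's part of the benchmark model.
- **Lower bound.** The exponent cannot be improved, even for logistic regression. It is smaller than one for every $\kappa>1$, and its formula changes at $\kappa=2$.

Section 2 states the upper bound and a modification that removes the slowdown. Section 3 treats logistic regression, Section 4 gives numerical examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Assisted Training under Arbitrary Collinearity

Alice holds covariates $x_i^{A}$ with coefficients $\theta$, and Bob holds $x_i^{B}$ with coefficients $\beta$. Their common objective is
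$$M(\theta,\beta)=\frac1n\sum_{i=1}^n m\bigl(y_i,\ \theta^\top x_i^A+\beta^\top x_i^B\bigr),$$
where $m(y,\cdot)$ is convex and twice continuously differentiable. An *oracle estimator* is a minimizer of $M$. For a positive definite matrix $H$, write $\|\beta\|_H^2=\beta^\top H\beta$.

### 2.1 Training Algorithm

AE-AL starts from $\beta_0=0$ and computes, for $k=0,1,\dots$,
$$\theta_k\in\arg\min_\theta M(\theta,\beta_k),\qquad \beta_{k+1}\in\arg\min_\beta Q_k(\beta),\qquad Q_k=M(\theta_k,\cdot).$$
We assume that these minimizers exist. Let $M_k=M(\theta_k,\beta_k)$ and $d_k=M_k-M_{k+1}\ge0$.

**Condition 1.** There are $\kappa\ge1$ and a positive definite $H$ such that, for $k=0,\dots,K-1$,
$$\kappa^{-1}H\preceq\nabla^2Q_k(\beta)\preceq H$$
at every $\beta$ within $\|\cdot\|_H$-distance $9\sqrt{\kappa d_k}$ of Bob's minimizer of $Q_k$.

The condition involves only Bob's data and the messages he receives. Suppose his Gram matrix $\Sigma_B=n^{-1}\sum_i x_i^B(x_i^B)^\top$ is nonsingular. If $0<\mu\le m''\le L$ on the relevant range, the condition holds with $H=L\Sigma_B$ and $\kappa=L/\mu$. In particular, least squares has $\kappa=1$.

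Define
$$\rho=\begin{cases}\kappa,&1\le\kappa\le2,\\ 1+(\sqrt{2\kappa}-1)^2,&\kappa\ge2,\end{cases}\qquad\qquad \alpha(\kappa)=\frac{2\sqrt\rho}{1+\rho}.$$

**Theorem 1.** *Assume that Condition 1 holds. There is a constant $C_\kappa$, depending only on $\kappa$, such that for every $(\theta,\beta)$,*
$$M_K\le M(\theta,\beta)+C_\kappa\,\|\beta\|_H^2\,K^{-\alpha(\kappa)}.$$

The benchmark may be an oracle estimator, or any model that ignores the near duplicates. The dimensions and Alice's coefficients do not enter the error term.

The main difficulty is that $\beta_k$ can move away from the benchmark while the loss decreases. The exponent is set by the exact exchange rate between these two changes. Bob's steps may oscillate, so we measure this rate over blocks of rounds of growing length.

### 2.2 Rescaled Training

Suppose Alice uses Bob's message as a covariate instead of an offset. If Bob's minimizer is $\tilde\beta$, she minimizes $M(\theta,c\tilde\beta)$ over $(\theta,c)$ and also sends him $c$. He then sets $\beta_{k+1}=c\tilde\beta$.

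**Proposition 1.** *If the rescaled procedure satisfies Condition 1, then $M_K\le M(\theta,\beta)+2\|\beta\|_H^2/K$ for every $(\theta,\beta)$.*

This device and its short proof come from the rescaled greedy algorithm of Petrova (2016). Kearns, Roth and Ryu (2026) likewise pass predictions between agents as covariates. The proposition shows that the loss of exponent comes from fixing the coefficient of the offset at one.

### 2.3 Comparison with Other Results

Bolte and Pauwels (2022) show that the iterates of alternating minimization need not converge. Our results concern the speed at which the loss decreases. Fractional exponents caused by the growth of a norm are known for matching pursuit (DeVore and Temlyakov, 1996; Klusowski and Siegel, 2023), and our proof shares the idea of tracking the error and a norm together. It also uses the interpolation inequality of Taylor, Hendrickx and Glineur (2017), and averages past tangent planes in the spirit of Zames and Falb (1968).

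## 3 Logistic Regression

Let $m(y,\nu)=\log(1+e^\nu)-y\nu$ with $y\in\{0,1\}$. Then $\nabla^2Q_k$ is the information matrix of Bob's local fit. If the fitted probabilities stay in $[\varepsilon,1-\varepsilon]$ on the balls in Condition 1, one may take $\kappa=1/\{4\varepsilon(1-\varepsilon)\}$.

**Theorem 2.** *Let $\kappa>1$ and $\gamma>\alpha(\kappa)$. There is $c>0$ such that, for every $K\ge1$, some logistic regression dataset has the following properties.*

1. *Each learner has at most $2K+3$ covariates, and Condition 1 holds with this $\kappa$.*
2. *There is an oracle estimator $(\check\theta,\check\beta)$ with $\|\check\beta\|_H\le1$.*
3. *$M_K-M(\check\theta,\check\beta)\ge cK^{-\gamma}$.*

The two theorems together give the following result.

**Corollary 1.** *Fix $\kappa>1$. Let $\mathcal E_K$ be the supremum of $M_K-\min M$ over logistic regression datasets that satisfy Condition 1 and have an oracle estimator with $\|\check\beta\|_H\le1$. Then $\mathcal E_K=K^{-\alpha(\kappa)+o(1)}$. The same holds if the supremum also ranges over all losses of Section 2.*

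## 4 Numerical Examples

The exponent behaves like $\sqrt{2/\kappa}$ for large $\kappa$. Some values are as follows.

| $\kappa$ | 1 | 2 | 4.5 | 8 | 50 |
|---|---|---|---|---|---|
| $\rho$ | 1 | 2 | 5 | 10 | 82 |
| $\alpha(\kappa)$ | 1 | 0.943 | 0.745 | 0.575 | 0.218 |

By Kantorovich's inequality, $\alpha(\kappa)$ is the cosine of the largest angle through which a positive definite matrix of condition number $\rho$ can turn a vector.

The following example shows why $\rho$ can exceed $\kappa$. Suppose that the profile loss $\min_\theta M(\theta,\beta)$ equals $\beta^{(1)}+(\beta^{(2)})^2/4$ in some region. Let Bob's local losses be quadratic, with inverse Hessians alternating between
$$B_\pm=\begin{pmatrix}7&\pm\sqrt6\\ \pm\sqrt6&2\end{pmatrix}.$$
Both matrices have eigenvalues $1$ and $8$. The local losses lie above the profile loss, as they must, because $B_\pm^{-1}\succeq\operatorname{diag}(0,1/2)$.

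At $\beta^{(2)}=\pm\sqrt6$ the gradient is $(1,\pm\sqrt6/2)$, and Bob moves by $-(10,\pm2\sqrt6)$. The second coordinate flips sign, while the first advances by $10$ per round although no eigenvalue exceeds $8$. Such oscillation changes the exponent exactly when $\kappa>2$.

## 5 Concluding Remarks

We have determined the worst-case exponent of AE-AL under a condition that Bob can check by himself. The results concern the training loss. The datasets in Theorem 2 depend on $K$ and contain subjects of very high leverage, so they describe a worst case and not typical data.

Three problems remain open. The first is whether the $o(1)$ in Corollary 1 can be removed. The second is the exact exponent when $\kappa$ bounds the variation of $m''$ itself, a smaller class for which we have only the upper bound. The third is the exponent for three or more learners.

## Appendix A. Organization of the Supplement

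Appendices B, C and D prove Theorem 1, Proposition 1 and Theorem 2, respectively.

## Appendix B. Proof of Theorem 1

The proof has three steps. We bound the decrease of the loss in one round from below, deduce an inequality for a block of rounds, and apply it to a potential function.

After a linear change of Bob's coordinates, we may take $H=I$. The letter $C$ and all $O(\cdot)$ terms involve constants that depend only on $\kappa$. Put
$$g_k=\nabla Q_k(\beta_k),\qquad s_k=\beta_k-\beta_{k+1},\qquad \delta_k=s_k-g_k,\qquad h_k=g_{k+1}-g_k.$$
Since $\nabla_\theta M(\theta_k,\beta_k)=0$, convexity gives
$$M(\theta,\beta)\ge M_k+\langle g_k,\beta-\beta_k\rangle\quad\text{for all }(\theta,\beta).\tag{1}$$
If $d_k=0$, then $g_k=0$ and $M_k=\min M$. We therefore assume $d_k>0$ for all $k<K$.

### B.1 One round

**Lemma 1 (Size of a round).** *Each of $\|s_k\|$, $\|g_k\|$, $\|\delta_k\|$ and $\|g_{k+1}\|$ is at most $r=\sqrt{2\kappa d_k}$.*

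*Proof.* We have $Q_k(\beta_k)-\min Q_k\le d_k$. By Condition 1 and convexity, $Q_k-\min Q_k>d_k$ at distance more than $r$ from $\beta_{k+1}$. Hence $\|s_k\|\le r$.

Next, $g_k=\bar Hs_k$, where $\bar H$ is the average Hessian on Bob's step. Since $0\preceq\bar H\preceq I$, both $g_k$ and $\delta_k$ have norm at most $r$.

Finally, apply (1) with index $k+1$ at $(\theta_k,\beta_{k+1}+v)$, where $\|v\|=\sqrt{2d_k}$. This gives $\langle g_{k+1},v\rangle\le d_k+\|v\|^2/2=2d_k$, so $\|g_{k+1}\|\le\sqrt{2d_k}$. ∎

For $\kappa>1$, let $\lambda=\sqrt{\rho-1}$ and $\tau=\min(1,1/\lambda)$. If $\kappa\le2$, then $\tau=1$ and $\lambda^2=\kappa-1$. If $\kappa\ge2$, then $\tau=1/\lambda$ and $2(\kappa-1)=\lambda^2+2\lambda-1$. In both cases,
$$\frac{1+2\tau-\tau^2}{2(\kappa-1)}=\frac1{\lambda^2},\qquad\tau\lambda\le1.\tag{2}$$

**Lemma 2 (Decrease in one round).** *Let $\kappa>1$, $p_k=g_k+h_k/2$ and $q_k=\delta_k/\lambda+\tau\lambda h_k/2$. Then $d_k\ge\|p_k\|^2+\|q_k\|^2$.*

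*Proof.* Write $Q=Q_k$, $z(x)=x-\nabla Q(x)$ and $\phi(x)=Q(x)-\|\nabla Q(x)\|^2/2$. For $x,y$ within $2r$ of $\beta_{k+1}$,
$$\phi(x)\ge\phi(y)+\langle\nabla Q(y),z(x)-z(y)\rangle+\frac{\|z(x)-z(y)\|^2}{2(\kappa-1)}.\tag{3}$$

To verify (3), let $F=Q-\|\cdot\|^2/(2\kappa)$ and $L=1-1/\kappa$. On the ball of radius $6r<9\sqrt{\kappa d_k}$ about $\beta_{k+1}$, we have $0\preceq\nabla^2F\preceq LI$. The point $x-\{\nabla F(x)-\nabla F(y)\}/L$ lies in this ball. Bounding $F$ there from above by expansion at $x$, and from below by its tangent at $y$, gives
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\|\nabla F(x)-\nabla F(y)\|^2/(2L).$$
This rearranges to (3).

Put $b=\|\delta_k\|^2/\{2(\kappa-1)\}$. Since $z(\beta_{k+1})=\beta_{k+1}$ and $z(\beta_k)=\beta_{k+1}+\delta_k$, applying (3) to these points in both orders yields
$$\phi(\beta_k)\ge\phi(\beta_{k+1})+b,\qquad\langle g_k,\delta_k\rangle\ge2b.\tag{4}$$

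Now take $y=\beta_{k+1}+g_{k+1}+\tau\delta_k$ and $v=\nabla Q(y)$. Average (3) over $x=\beta_{k+1}$ and $x=\beta_k$ with weights $1-\tau$ and $\tau$. Under these weights, $z(x)-z(y)$ has mean $v-g_{k+1}$ and total variance $\tau(1-\tau)\|\delta_k\|^2$. Therefore
$$\begin{aligned}(1-\tau)\phi(\beta_{k+1})+\tau\phi(\beta_k)&\ge Q(y)+\tfrac12\|v\|^2-\langle v,g_{k+1}\rangle+\tau(1-\tau)b\\&\ge Q(y)-\tfrac12\|g_{k+1}\|^2+\tau(1-\tau)b.\end{aligned}$$
By (4), the left side is at most $M_k-\|g_k\|^2/2-(1-\tau)b$. By (1), $Q(y)\ge M_{k+1}+\langle g_{k+1},g_{k+1}+\tau\delta_k\rangle$. Hence
$$d_k\ge\tfrac12\|g_k\|^2+\tfrac12\|g_{k+1}\|^2+\tau\langle g_{k+1},\delta_k\rangle+(1-\tau^2)b.$$
Subtracting $\tau(\langle g_k,\delta_k\rangle-2b)\ge0$ from the right side and using (2), we obtain
$$d_k\ge\|p_k\|^2+\tfrac14\|h_k\|^2+\tau\langle h_k,\delta_k\rangle+\|\delta_k\|^2/\lambda^2\ge\|p_k\|^2+\|q_k\|^2.\qquad∎$$

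### B.2 A block of rounds

**Lemma 3 (Drift over a block).** *Let $0\le j<j+J\le K$ and $D=M_j-M_{j+J}$. Then*
$$\Bigl\|\sum_{k=j}^{j+J-1}(\sqrt\rho\,g_k-s_k)\Bigr\|\le\bigl(\sqrt\rho-1+CJ^{-1/8}\bigr)\sqrt{JD}.$$

*Proof.* If $\kappa=1$, then $s_k=g_k$ and the sum vanishes. Let $\kappa>1$ and $\varepsilon=J^{-1/4}/2$.

One of the first $\lceil\sqrt J\rceil$ indices of the block has $d_k\le D/\sqrt J$. By Lemma 1 and the Cauchy–Schwarz inequality, the terms before it contribute $O(J^{1/4}\sqrt D)$, which is within the stated error. Discard them and renumber the remaining indices as $0,\dots,J'-1$. Sums below run over these indices. We have
$$\|g_0\|^2\le C\varepsilon^2D,\qquad \sum(\|g_k\|^2+\|g_{k+1}\|^2)\le CD,\qquad D':=\sum d_k\le D.$$

Define $r_0=g_0$ and $r_{k+1}=(1-\varepsilon)r_k+\varepsilon g_{k+1}$. Convexity of the squared norm gives $\sum\|r_k\|^2\le CD$ and $\max_{k\le J'}\|r_k\|^2\le C\varepsilon D$. Summation by parts then gives
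$$\sum\langle r_k,h_k\rangle=\langle r_{J'},g_{J'}\rangle-\|g_0\|^2-\varepsilon\sum\langle g_{k+1}-r_k,g_{k+1}\rangle=O(\sqrt\varepsilon D).\tag{5}$$
Summing the expansion of $\|r_{k+1}\|^2-\|r_k\|^2$ shows that $\sum\langle r_k,g_{k+1}-r_k\rangle\ge-C\varepsilon D$. Since $p_k=g_{k+1}-h_k/2$, it follows from (5) that
$$\sum\langle r_k,p_k-r_k\rangle\ge-C\sqrt\varepsilon D.\tag{6}$$

Let $T_k(\beta)$ be the right side of (1), and set $\ell_0=T_0$ and $\ell_{k+1}=(1-\varepsilon)\ell_k+\varepsilon T_{k+1}$. The affine function $\ell_k$ has gradient $r_k$ and satisfies $\ell_k(\beta_i)\le M_i=T_i(\beta_i)$ for every $i$. Thus
$$\ell_{k+1}(\beta_{k+1})\ge\ell_k(\beta_{k+1})=\ell_k(\beta_k)-\langle r_k,s_k\rangle.$$
Summing gives $D'\le\sum\langle r_k,s_k\rangle$. The vector $s_k-p_k-\lambda q_k$ is a fixed multiple of $h_k$, so (5) implies
$$D'\le\sum\langle r_k,p_k+\lambda q_k\rangle+C\sqrt\varepsilon D.\tag{7}$$

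Let $\sigma=(\sqrt\rho+1)/(\sqrt\rho-1)$, for which $(\sigma-1)\lambda=2\sqrt\sigma$. For any vectors $p,q,r$,
$$\sigma(\|p\|^2+\|q\|^2)-(\sigma-1)\langle r,p+\lambda q\rangle=\|r-\sqrt\sigma q\|^2+\sigma\|p-r\|^2+(\sigma+1)\langle r,p-r\rangle.$$
Write $D'=\sigma D'-(\sigma-1)D'$. Apply Lemma 2 to the first term and (7) to the second. The identity and (6) give
$$\sum\|r_k-\sqrt\sigma q_k\|^2\le(1+C\sqrt\varepsilon)D.$$
Since $(\sqrt\rho-1)\sqrt\sigma=\lambda$, the Cauchy–Schwarz inequality yields
$$\Bigl\|\sum\{(\sqrt\rho-1)r_k-\lambda q_k\}\Bigr\|\le(\sqrt\rho-1+C\sqrt\varepsilon)\sqrt{JD}.$$
Finally, $g_k-r_k=(r_{k+1}-r_k)/\varepsilon-h_k$. The last summand therefore differs from $\sqrt\rho g_k-s_k$ by a fixed linear combination of $(r_{k+1}-r_k)/\varepsilon$ and $h_k$. These terms telescope to $O(\sqrt{D/\varepsilon})$, which is again within the stated error. ∎

### B.3 The convergence rate

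Fix the benchmark $(\theta,\beta)$, and let $E_k=M_k-M(\theta,\beta)$ and $u_k=\beta_k-\beta$. We may assume $E_K>0$. By (1), $\langle g_k,u_k\rangle\ge E_k$. In particular, $E_0\le\|g_0\|\|\beta\|\le\sqrt{2\kappa E_0}\,\|\beta\|$, so $E_0\le2\kappa\|\beta\|^2$.

Let $T$ be a sufficiently large integer depending on $\kappa$, and define
$$\Psi_j=(1+\rho)(j+T)E_j+\|u_j\|^2.$$
Then $\Psi_0\le C\|\beta\|^2$. Put $t=j+T$ and $J=\lceil\sqrt t\rceil$, and suppose $j+J\le K$. Let $D$ be as in Lemma 3, and let $\Lambda=\sqrt\rho-1+CJ^{-1/8}$ be the factor appearing there.

Over this block, both $\sum\|s_k\|$ and $\sum\|g_k\|$ are at most $C\sqrt{JD}$. Hence $\sum\langle g_k,u_j\rangle\ge JE_j-CJD$. Expanding $\|u_j-\sum s_k\|^2$ and applying Lemma 3, we get
$$\|u_{j+J}\|^2\le\|u_j\|^2+2\Lambda\|u_j\|\sqrt{JD}-2\sqrt\rho\,JE_j+CJD.$$
Consequently,
$$\begin{aligned}\Psi_{j+J}-\Psi_j&\le(\sqrt\rho-1)^2JE_j+2\Lambda\|u_j\|\sqrt{JD}-\{(1+\rho)t-CJ\}D\\&\le(\sqrt\rho-1)^2JE_j+\frac{\Lambda^2J\|u_j\|^2}{(1+\rho)t-CJ}\\&\le\frac Jt\bigl(1-\alpha+Ct^{-1/16}\bigr)\Psi_j,\end{aligned}$$
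where $\alpha=\alpha(\kappa)$ and we used $1-\alpha=(\sqrt\rho-1)^2/(1+\rho)$.

Thus $\log\Psi$ increases over the block by at most $(1-\alpha)\log(1+J/t)+CJt^{-17/16}$. The last terms have a bounded sum over consecutive blocks starting at $j=0$. At every block endpoint, therefore, $\Psi_j\le C\|\beta\|^2(j+T)^{1-\alpha}$, and so $E_j\le C\|\beta\|^2(j+T)^{-\alpha}$. The last endpoint $j\le K$ has $j+T\ge K/2$, and $E_K\le E_j$. This proves Theorem 1. ∎

## Appendix C. Proof of Proposition 1

Take $H=I$, define $g_k$ and $E_k$ as above, and assume $E_K>0$. Inequality (1) still holds, and Alice's fit of $c$ gives $\langle g_k,\beta_k\rangle=0$. Hence $E_k\le\|g_k\|\|\beta\|$.

As in Lemma 1, both $\beta_k$ and $\beta_k-g_k$ lie within $\sqrt{2\kappa d_k}$ of Bob's minimizer. Therefore
$$E_k-E_{k+1}\ge Q_k(\beta_k)-Q_k(\beta_k-g_k)\ge\tfrac12\|g_k\|^2\ge E_k^2/(2\|\beta\|^2).$$
It follows that $1/E_{k+1}\ge1/E_k+1/(2\|\beta\|^2)$, and summing proves the claim. ∎

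## Appendix D. Proof of Theorem 2

The proof has three steps. We construct a slow sequence of preconditioned gradient steps, give two ways of building functions from logistic losses, and assemble a dataset on which AE-AL follows the slow sequence. We may assume $\gamma<1$. Constants depend only on $\kappa$ and $\gamma$, and $\lambda=\sqrt{\rho-1}$ as before.

### D.1 A slow sequence

For $i,k\ge1$, let
$$w_i=i^{-1-\gamma/2},\qquad W_k=\sum_{i>k}w_i^2\sim\frac{k^{-1-\gamma}}{1+\gamma}.$$
Define $\bar g_k,\bar x_k\in\ell^2$ by
$$\bar g_k(i)=w_i\mathbf 1\{i>k\},\qquad\bar x_k(i)=w_i\frac{\sqrt\rho}{\gamma}\bigl(k^{1-\gamma}i^\gamma-k\bigr)_+.$$
For $i>k$ we have $\bar x_k(i)\ge w_ik\log(i/k)$. In particular,
$$\bar x_k(i)\ge w_i/2\quad(i>k),\qquad\langle\bar g_k,\bar x_k\rangle\ge kW_{2k}\log2\ge c\,k^{-\gamma}.\tag{8}$$

Given constants $A,a>1$ and $\vartheta\ge0$, define on $\ell^2\oplus\mathbb R$
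$$g_k=\bigl(\bar g_k,(-1)^k\sqrt{\vartheta W_k}\bigr),\quad x_k=(\bar x_k,0),\quad\Gamma=\operatorname{diag}(AI,a),\quad u_k=x_k+\Gamma g_k.$$

**Lemma 4 (Admissible steps).** *There are $A,a,\vartheta$, an integer $T$ and $\varepsilon_0>0$ with the following property. Let $k\ge T$ and $\|s-(u_k-u_{k+1})\|\le\varepsilon_0\|g_k\|$. Put $\delta=s-g_k$ and $B=I+\delta\delta^\top/\langle\delta,g_k\rangle$. Then*
$$Bg_k=s,\qquad I\preceq B\preceq(\kappa-\varepsilon_0)I,\qquad B\preceq\Gamma.$$

*Proof.* Let $\psi(y)=\{1-(1-\gamma)y^\gamma\}/\gamma$. For $i>k$, the mean value theorem gives $\bar x_k(i)-\bar x_{k+1}(i)=\sqrt\rho\,w_i\psi(i/\xi)$ for some $\xi\in[k,k+1]$.

Under the density $(1+\gamma)y^{-2-\gamma}$ on $[1,\infty)$, the means of $y^\gamma$ and $y^{2\gamma}$ are $1+\gamma$ and $(1+\gamma)/(1-\gamma)$. Hence $\psi$ has mean $\gamma$ and second moment $1$. By dominated convergence of Riemann sums,
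$$\langle\bar x_k-\bar x_{k+1},\bar g_k\rangle/W_k\to\sqrt\rho\,\gamma,\qquad\|\bar x_k-\bar x_{k+1}\|^2/W_k\to\rho.$$
Also $\|\bar g_k-\bar g_{k+1}\|^2/W_k\to0$.

Let $P=\sqrt\rho\gamma-1$ and $S=\rho-2\sqrt\rho\gamma+1>0$. The inequality $\gamma>\alpha(\kappa)$ is equivalent to $S<\lambda^2P$, so $P>0$. For $\delta=u_k-u_{k+1}-g_k$,
$$\frac{\langle\delta,g_k\rangle}{W_k}\to P+(2a-1)\vartheta,\qquad\frac{\|\delta\|^2}{W_k}\to S+(2a-1)^2\vartheta,$$
$$\frac{\delta^\top(\Gamma-I)^{-1}\delta}{W_k}\to\frac S{A-1}+\frac{(2a-1)^2\vartheta}{a-1}.$$
Call these limits $l_1,l_2,l_3$. The largest eigenvalue of $B$ is $1+\|\delta\|^2/\langle\delta,g_k\rangle$. Moreover, $B\preceq\Gamma$ holds when $\delta^\top(\Gamma-I)^{-1}\delta\le\langle\delta,g_k\rangle$. By continuity, it suffices to arrange that
$$l_2<(\kappa-1)l_1,\qquad l_3<l_1.$$

For $\kappa\le2$, take $\vartheta=0$ and $A=a=\kappa$. Both inequalities reduce to $S<\lambda^2P$.

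For $\kappa>2$, take $a=(\lambda+1)/2$ and $\vartheta_*=(\lambda-1)P/\{\lambda(\lambda+1)\}$. At $\vartheta=\vartheta_*$,
$$l_1=\frac{2\lambda P}{\lambda+1}=\frac{\lambda^2\vartheta_*}{a-1},\qquad l_2<\lambda^2(P+\vartheta_*)=(\kappa-1)l_1.$$
Both inequalities therefore hold if $\vartheta$ is slightly smaller than $\vartheta_*$ and $A$ is large. ∎

### D.2 Building blocks

Let $f(\nu)=\log(1+e^\nu)$ be the loss for response $0$. We use only this response. Negating a row and changing its response to $1$ would leave the loss unchanged.

A *type* is a row of covariates with a rational weight. Finitely many types of total weight at most one define a dataset, by replicating rows and padding with zero rows. The padding adds a constant to $M$.

Alice's covariates will be indexed by a finite set $\mathcal K$, and $\mathbf 1_k$ denotes her $k$th unit coefficient vector. Given vectors $\beta_k$ for $k\in\mathcal K$, *state $k$* is the point $(\mathbf 1_k,\beta_k)$. The *score matrix* has entries
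$$L_{kj}=\frac{\partial M}{\partial\theta_j}(\mathbf 1_k,\beta_k).$$
It is a sum of contributions from the types. Our aim is to make it zero.

Given a vector $v$, numbers $(o_j)_{j\in\mathcal K}$ and an integer $N$, the *unit* $(v,o)$ consists of $N^4$ types of weight $N^{-5}$. With $\xi_i=(i-\frac12)N^{-3}$, type $i$ gives Bob the covariates $N^2v$ and gives Alice the covariates $N^2(o_j-\xi_i)$, $j\in\mathcal K$. The loss of the unit at $(\mathbf 1_k,\beta)$ is $F_N(z)$, where $z=v^\top\beta+o_k$ and
$$F_N(z)=N^{-5}\sum_if\bigl(N^2(z-\xi_i)\bigr).$$

**Lemma 5 (Quadratic pieces).** *As $N\to\infty$, uniformly for bounded $z$, we have $F_N(z)\to z_+^2/2$ and $F_N''(z)+F_N''(-z)\to1$, and the derivative of the unit's loss in $\theta_j$ tends to $z_+o_j-z_+^2/2$. Also, $F_N''\to0$ uniformly on $(-\infty,-1]$.*

*Proof.* Since $|f(\nu)-\nu_+|\le\log2$, the value $F_N(z)$ is within $N^{-1}\log2$ of a Riemann sum for $\int_0^\infty(z-\xi)_+d\xi$.

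Since $f''$ is even, $F_N''(z)+F_N''(-z)$ is a Riemann sum of mesh $1/N$ for the integral of $f''$ over $[N^2z-N^3,N^2z+N^3]$. It tends to one because $f''$ is a probability density of bounded variation.

The derivative in $\theta_j$ is $N^{-3}\sum_if'(N^2(z-\xi_i))(o_j-\xi_i)$. It tends to $\int_0^{z_+}(o_j-\xi)d\xi$ because $|f'(\nu)-\mathbf 1\{\nu>0\}|\le e^{-|\nu|}$. The last claim follows from $f''(\nu)\le e^\nu$. ∎

**Lemma 6 (Completing Alice's score equations).** *Suppose $L_{jj}<0$ and $L_{jj}<L_{kj}$ for all $k\ne j$. For all small rational $\omega>0$, there are $|\mathcal K|+1$ types of weight $\omega$, on which Bob's covariates vanish, that contribute exactly $-L$ to the score matrix. Their loss at state $k$ tends to $-L_{kk}$ as $\omega\to0$.*

*Proof.* Choose $\zeta_j>0$ slightly smaller than $-L_{jj}$, so that the matrix $Z^\circ_{kj}=-L_{kj}-\zeta_j$ has positive diagonal and negative off-diagonal entries. Let $Z$ range over a small closed box about $Z^\circ$ on which these signs persist.

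Give Alice the covariates $(\zeta_j/\omega)_j$ on one type, and $(Z_{ij}/\omega)_j$ on type $i\in\mathcal K$. We must solve
$$R_{kj}(Z):=L_{kj}+f'(\zeta_k/\omega)\zeta_j+\sum_if'(Z_{ik}/\omega)Z_{ij}=0.$$
As $\omega\to0$, we have $R(Z)\to Z-Z^\circ$ uniformly on the box. Thus $Z\mapsto Z-R(Z)$ maps the box into itself for small $\omega$. Brouwer's theorem gives a zero of $R$, and this zero tends to $Z^\circ$. The loss at state $k$ tends to $\zeta_k+Z^\circ_{kk}=-L_{kk}$. ∎

### D.3 The dataset

**Target iterates.** Number the rounds from $T$, and let $\mathcal K=\{T,\dots,T+K\}\cup\{\infty\}$. Set $g_\infty=x_\infty=u_\infty=0$ and $W_\infty=0$. State $\infty$ will be the oracle.

Bob's coefficient space is the span of $\{\bar g_k,\bar x_k:T\le k\le T+K\}$ together with the extra coordinate. It is invariant under $\Gamma$ and has dimension at most $2K+3$.

Multiply all $g_k,x_k,u_k$ by a small $\eta>0$, keeping their names. Lemma 4 is unaffected. Every smallness requirement on $\eta$ below is independent of $K$. Define
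$$e_k=\tfrac12g_k^\top\Gamma g_k=C_1\eta^2W_k,\qquad C_1=\frac{A+a\vartheta}2,\qquad c_0=\frac1{8C_1}\le\frac14,$$
$$\mu_k=(1+c_0)e_k-\langle g_k,u_T\rangle,\qquad\Pi(t)=\tfrac12f(-t).$$
We have $\mu_k=O(\eta\|g_k\|)=O(\eta^2)$ and $\Pi''(1)>0$. For small $\eta$, the equation
$$\Pi'(t_k)=\Pi'(1)+\mu_k-\mu_T$$
therefore defines $t_k=1+O(\eta^2)$. These numbers satisfy $t_T=1$, $\Pi'(t_k)=\Pi'(t_\infty)+\mu_k$ and $t_{k+1}-t_k=O(\eta\|g_k\|)$.

Put
$$b_k=u_k-t_ku_T,\qquad\chi_k=b_k-\Gamma g_k=x_k-t_ku_T.$$
Then $b_T=0$, and $\|b_\infty\|\le1/2$ for small $\eta$. Also, $b_k-b_{k+1}=u_k-u_{k+1}+O(\eta^2\|g_k\|)$. Lemma 4 thus provides matrices $B_k$ with $B_kg_k=b_k-b_{k+1}$ for $T\le k<T+K$.

Let $P_k=B_k^{-1}-\Gamma^{-1}\succeq0$ for these $k$, and $P_k=0$ for the two remaining indices. Define
$$Q_k^\circ(\beta)=\tfrac12(\beta-\chi_k)^\top\Gamma^{-1}(\beta-\chi_k)+\tfrac12(\beta-b_k)^\top P_k(\beta-b_k).$$
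At $b_k$ this function has value $e_k$ and gradient $g_k$. For $k<T+K$, its Hessian is $B_k^{-1}$ and its minimizer is $b_{k+1}$. The minimizer of $Q_\infty^\circ$ is $b_\infty$.

**The types.** Fix a ball $\mathcal D$ containing every point within $9\sqrt\kappa+1$ of some $b_k$. We use three groups.

1. Write $\Gamma^{-1}=\sum vv^\top$. For each $v$, take the two units with vector $\pm v$ and $o_j=\mp v^\top\chi_j$.
2. For each $k$, write $P_k=\sum vv^\top$. For each $v$, take the two units with vector $\pm v$, with $o_k=\mp v^\top b_k$, and with $o_j=-1-\sup_{\beta\in\mathcal D}|v^\top\beta|$ for $j\ne k$.
3. Take one type of weight $1/2$ on which Bob's covariates vanish and Alice's are $(-t_j)_j$.

The first two groups have total weight tending to zero as $N\to\infty$. By Lemma 5, their loss at $(\mathbf 1_k,\beta)$ and its Hessian in $\beta$ converge to those of $Q_k^\circ$, uniformly on $\mathcal D$.

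Set $\beta_T=0$. Let $\beta_{k+1}$ minimize this loss for $T\le k<T+K$, and let $\beta_\infty$ minimize it for $k=\infty$. By convexity, these minimizers exist and are unique for large $N$, and $\beta_k\to b_k$ for every $k\in\mathcal K$.

**The score matrix.** At every state, each unit of the second group has $z_+\to0$, so this group contributes nothing in the limit. A pair in the first group contributes $-z\,v^\top\chi_j-z^2/2$ in the limit, where $z=v^\top\Gamma g_k$. Summing over $v$ and adding the third group, we find that the score matrix tends to
$$L^\circ_{kj}=-\langle g_k,\chi_j\rangle-e_k+\Pi'(t_k)t_j=-\langle g_k,x_j\rangle+c_je_k+\Pi'(t_\infty)t_j.$$
Here $c_j=(1+c_0)t_j-1$ lies in $(0,2c_0)$ for small $\eta$.

We check the hypotheses of Lemma 6.

- The diagonal satisfies $L^\circ_{jj}\le\Pi'(1)+O(\eta^2)<0$.
- If $k<j$, then $\langle g_k,x_j\rangle=\langle g_j,x_j\rangle$ and $e_k>e_j$. Hence $L^\circ_{kj}>L^\circ_{jj}$.
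- If $k>j$, then (8) gives $L^\circ_{kj}-L^\circ_{jj}\ge(\frac12-2c_0C_1)\eta^2(W_j-W_k)>0$.

These strict inequalities also hold for large $N$. Fix such an $N$ and add the types of Lemma 6, with $\omega$ small enough that the total weight is at most one. The score matrix is now exactly zero. Bob's local losses have changed only by constants.

**The run of AE-AL.** By convexity, $\mathbf 1_k$ minimizes $M(\cdot,\beta_k)$. Alice's fitted values are unique because $f$ is strictly convex. Starting from $\beta_T=0$, AE-AL therefore passes through the states $T,T+1,\dots,T+K$. Both partial gradients vanish at state $\infty$, so that state is an oracle estimator.

Take $H=hI$ with $1<h<\min\{2,\kappa/(\kappa-\varepsilon_0)\}$. The eigenvalues of each $B_k^{-1}$ lie strictly between $h/\kappa$ and $h$. Also, $d_k\le M(0,0)=\log2$, so the balls in Condition 1 lie in $\mathcal D$ for large $N$. Hence Condition 1 holds and $\|\beta_\infty\|_H\le1$ for large $N$.

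Finally, let $k=T+K$. As $\omega\to0$ and then $N\to\infty$, the excess loss at state $k$ tends to
$$\begin{aligned}&e_k+\Pi(t_k)-L^\circ_{kk}-\Pi(t_\infty)+L^\circ_{\infty\infty}\\&\qquad=\langle g_k,x_k\rangle+(1-c_k)e_k+\bigl\{\Pi(t_k)-\Pi(t_\infty)-\Pi'(t_\infty)(t_k-t_\infty)\bigr\}.\end{aligned}$$
The last two terms are nonnegative. By (8), the first is at least $c\eta^2(T+K)^{-\gamma}$. Since $\eta$ and $T$ do not depend on $K$, taking $N$ large and then $\omega$ small completes the proof. ∎
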